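\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Km}{\mathcal{K}^{\mathrm{m}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{One Derivative Suffices: A Short Proof that $\gamma$-Weakly $\theta$-Up-Concave Functions are Upper-Linearizable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
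\maketitle

\begin{abstract}
Many guarantees for non-concave maximization rest on an inequality that bounds an approximation gap by a linear function. Pedramfar and Aggarwal proved one for $\gamma$-weakly $\theta$-up-concave functions, which include monotone DR-submodular and one-sided smooth functions. We prove their theorem, with the same surrogate gradient and the same point-dependent coefficient, in three displayed formulas. The proof takes the Lyapunov function of continuous greedy and differentiates it once along a straight segment. It replaces two separate integral estimates, an auxiliary integral that cancels between them, and a case analysis at the origin. We also simplify the passage to a uniform coefficient, so that the convex hull of the maximal feasible points never has to be computed. Under matroid constraints, the same derivative gives a strictly larger coefficient whenever the scaling exponent is positive.
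\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to maximize a monotone non-concave function $f$ over a convex set $\K$ is to run a linear optimization method on a surrogate for $\nabla f$. If the surrogate $\g$ satisfies
\[
\ip{\g(f,\x)}{\y-\x} \ge \alpha f(\y)-f(\x),
\]
then small linear regret implies an $\alpha$-approximation, both offline and online. \citet{PA24} made this the basis of their framework of \emph{upper-linearizable} functions.

For monotone $\gamma$-weakly DR-submodular functions, \citet{Zhang22} obtained $\alpha=1-e^{-\gamma}$ by integrating exponentially weighted gradients between $\zero$ and $\x$. \citet{PA26} extended the construction to \emph{$\gamma$-weakly $\theta$-up-concave} functions, whose marginal gains may grow with a scaling function $\theta$. Their main result, \cite[Theorem~4]{PA26}, is the subject of this note.

The shortest earlier proofs that we know follow the plan of \citet{Zhang22}, even when $\theta$ is constant. They bound $\ip{\g}{\x}$ from above by integration by parts, bound $\ip{\g}{\y}$ from below, and subtract. Each bound contains an integral of $f$ that cannot be evaluated, and the weights are chosen to make the two copies cancel.

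We keep $\y-\x$ in one piece and follow the weighted gap $w(r)\,(f(\y)-f(r\x))$ as $r$ goes from $0$ to $1$. Its derivative is at most the integrand of $\ip{\g}{\y-\x}$, and its total change is at least $\alpha f(\y)-f(\x)$. The ingredients are known. The weighted gap is the Lyapunov function of continuous greedy~\cite{CCPV11,Du22}, and the pointwise bound on its derivative comes from the same comparison with a coordinate-wise maximum that is used in~\cite{Zhang22,PA26}. Our observation is that this function, evaluated on a straight segment in place of the greedy trajectory, gives the whole inequality at once.

The note contains three results.
\begin{itemize}
\item \textbf{A short proof.} Theorem~\ref{thm:main} contains \cite[Theorem~4]{PA26} at full strength. Its proof uses the definition of the class and elementary calculus, and it does not depend on the two results below.
\item \textbf{A simpler reduction.} Playing a maximal point above the current iterate gives a uniform coefficient on all of $\K$ (Corollary~\ref{cor:uniform}). The linear algorithm then runs on $\K$ itself, with no loss in the coefficient.
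\item \textbf{A larger matroid coefficient.} For $\theta(\x)=\|\x\|_1^\kappa$, the same derivative improves the matroid coefficient of~\cite{PA26} for every $\kappa>0$ (Theorem~\ref{thm:matroid}).
\end{itemize}

\section{Background and Notation}\label{sec:background}

Vectors are compared coordinate by coordinate, and $\x\vee\y$ has coordinates $\max\{x_i,y_i\}$. We call $f$ \emph{monotone} if $\x\le\y$ implies $f(\x)\le f(\y)$. A monotone $C^1$ function on $[0,1]^d$ has $\nabla f\ge\zero$ everywhere. The norm $\|\cdot\|$ is Euclidean.

In the terminology of~\cite{PA24}, a class of nonnegative functions is \emph{upper-linearizable} over $\K$ when, for some $\alpha\in(0,1]$, some map $h:\K\to\K$ and some vector-valued map $\tilde\g$, every member $f$ satisfies
\begin{equation}\label{eq:linearizable}
\alpha f(\y)-f(h(\x))\le\ip{\tilde\g(f,\x)}{\y-\x}
\qquad\text{for all }\x,\y\in\K .
\end{equation}
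The definition in~\cite{PA24} has a positive constant on the right, which we absorb into $\tilde\g$.

\section{\texorpdfstring{The Class of $\gamma$-Weakly $\theta$-Up-Concave Functions}{The Class of gamma-Weakly theta-Up-Concave Functions}}\label{sec:class}

Throughout, $\gamma\in(0,1]$, and $\theta:[0,1]^d\to\mathbb{R}_{\ge0}$ is continuous, monotone, and positive away from the origin. The class $\F_{\gamma,\theta}$ of~\cite{PA26} consists of the monotone $C^1$ functions $f:[0,1]^d\to\mathbb{R}_{\ge0}$ such that
\begin{equation}\label{eq:class}
\frac{\gamma\,\theta(\z)}{\theta(\uu)}\ip{\nabla f(\uu)}{\uu-\z}
\;\le\; f(\uu)-f(\z)\;\le\;
\frac{\theta(\uu)}{\gamma\,\theta(\z)}\ip{\nabla f(\z)}{\uu-\z}
\end{equation}
whenever $\z,\uu\in[0,1]^d$ and $\zero\ne\z\le\uu$. Dropping the left inequality defines a class $\F^+_{\gamma,\theta}\supseteq\F_{\gamma,\theta}$, to which all our proofs apply.

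\section{One Derivative Proves Upper-Linearizability}\label{sec:main}

The quantities in the theorem are those of~\cite{PA26}, with the normalizing constant left as a parameter.

\begin{definition}\label{def:g}
Given $R>0$, a point $\x\in[0,1]^d$ and $r\in[0,1]$, put
\[
l(r,\x)=-\frac{\gamma}{R}\int_r^1\theta(s\x)\,ds,
\qquad
\g(f,\x)=\int_0^1 e^{l(r,\x)}\,\nabla f(r\x)\,dr,
\qquad
\alpha_\x=1-e^{l(0,\x)} .
\]
A \emph{feasible set} is a closed convex set $\K\subseteq[0,1]^d$ with $\zero\in\K$ and $\K\ne\{\zero\}$. For such a set, put $R_\theta(\K)=\max_{\uu,\vv\in\K}\theta(\uu\vee\vv)$. This number is positive because $\K$ has a nonzero point.
\end{definition}

\begin{theorem}\label{thm:main}
Let $f\in\F^+_{\gamma,\theta}$, let $\x,\y\in[0,1]^d$, and let $R>0$ satisfy $R\ge\theta(\x\vee\y)$. Then
\[
\ip{\g(f,\x)}{\y-\x}\ \ge\ \alpha_\x f(\y)-f(\x).
\]
In particular, for a feasible set $\K$ and $R=R_\theta(\K)$, the inequality holds for all $f\in\F_{\gamma,\theta}$ and all $\x,\y\in\K$, which is \textup{\cite[Theorem~4]{PA26}}.
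\end{theorem}

\begin{proof}
Let $\z\in[0,1]^d$ be nonzero and put $\uu=\y\vee\z$. Then
\begin{equation}\label{eq:join}
\begin{aligned}
\gamma\theta(\z)\big(f(\y)-f(\z)\big)
&\le \gamma\theta(\z)\big(f(\uu)-f(\z)\big)\\
&\le \theta(\uu)\ip{\nabla f(\z)}{\uu-\z}
\le \theta(\y\vee\z)\ip{\nabla f(\z)}{\y},
\end{aligned}
\end{equation}
by monotonicity of $f$, by~\eqref{eq:class}, and by $\uu-\z\le\y$ with $\nabla f\ge\zero$, respectively. Every term is continuous in $\z$, so~\eqref{eq:join} also holds at $\z=\zero$.

Take $\z=r\x$. Since $\theta(\y\vee r\x)\le R$ and $\ip{\nabla f(r\x)}{\y}\ge0$, the product rule and~\eqref{eq:join} give
\begin{equation}\label{eq:derivative}
\begin{aligned}
\frac{d}{dr}\Big[e^{l(r,\x)}\big(f(\y)-f(r\x)\big)\Big]
&=e^{l(r,\x)}\Big[\frac{\gamma\theta(r\x)}{R}\big(f(\y)-f(r\x)\big)-\ip{\nabla f(r\x)}{\x}\Big]\\
&\le e^{l(r,\x)}\ip{\nabla f(r\x)}{\y-\x}.
\end{aligned}
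\end{equation}
Integrate over $[0,1]$. As $e^{l(1,\x)}=1$, $e^{l(0,\x)}=1-\alpha_\x$ and $f(\zero)\ge0$,
\[
\ip{\g(f,\x)}{\y-\x}
\ge f(\y)-f(\x)-(1-\alpha_\x)\big(f(\y)-f(\zero)\big)
\ge\alpha_\x f(\y)-f(\x).\qedhere
\]
\end{proof}

\paragraph{Relation to the Earlier Proof.}
The proof in~\cite{PA26} has five stages and fourteen displays. Its pointwise estimate survives as~\eqref{eq:join}. Because we clear the denominators and wait before replacing $\theta(\y\vee\z)$ by $R$, this estimate is valid on the whole cube, and one appeal to continuity replaces four cases. The other stages are replaced by~\eqref{eq:derivative} and its integral. The product rule there does the job of integration by parts, but it is applied to the gap $f(\y)-f(r\x)$ and not to $f(r\x)$. As a result, we never estimate $\ip{\g}{\x}$ or $\ip{\g}{\y}$ separately, never form the integral $\int_0^1\theta(r\x)e^{l(r,\x)}f(r\x)\,dr$, and never need an integral formula for $\alpha_\x$.

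The calculation also explains Definition~\ref{def:g}. To apply~\eqref{eq:join} to the derivative of $w(r)(f(\y)-f(r\x))$, one takes $w'(r)=\frac{\gamma}{R}\theta(r\x)w(r)$. With $w(1)=1$, this means $w=e^{l(\cdot,\x)}$. The surrogate is then read off from the last line of~\eqref{eq:derivative}, and the coefficient is $w(1)-w(0)$.

\paragraph{A Uniform Coefficient.}
Fix a feasible set $\K$ and take $R=R_\theta(\K)$. The coefficient $\alpha_\x$ vanishes at the origin when $\theta(\zero)=0$, so one more step is needed to reach~\eqref{eq:linearizable}. Let $\Km$ be the set of maximal points of $\K$ in the coordinate-wise order, and let $\K^*$ be its closed convex hull. \citet{PA26} confine the iterates to $\K^*$. We use the map $h$ instead. Set
\begin{equation}\label{eq:h}
h(\x)\in\operatorname{argmax}\{\mathbf{1}^\top\vv:\ \vv\in\K,\ \vv\ge\x\},
\end{equation}
with ties broken lexicographically. The maximum exists by compactness. Moreover $h(\x)\in\Km$, since any other feasible point above $h(\x)$ would have a larger coordinate sum.

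\begin{corollary}\label{cor:uniform}
Let $\alpha=\inf_{\vv\in\Km}\alpha_\vv$. Then $\alpha\ge\inf_{\vv\in\K^*}\alpha_\vv>0$, and
\[
\alpha f(\y)-f(h(\x))\le\ip{\g(f,h(\x))}{\y-\x}
\qquad\text{for all } f\in\F^+_{\gamma,\theta}\text{ and }\x,\y\in\K .
\]
Thus $\F^+_{\gamma,\theta}$ is upper-linearizable over all of $\K$.
\end{corollary}

\begin{proof}
Put $\vv=h(\x)$. We have $\alpha\le\alpha_\vv$, $f(\y)\ge0$, $\g(f,\vv)\ge\zero$ and $\vv\ge\x$, so Theorem~\ref{thm:main} gives
\[
\alpha f(\y)-f(\vv)\le\ip{\g(f,\vv)}{\y-\vv}\le\ip{\g(f,\vv)}{\y-\x}.
\]
The comparison of the infima follows from $\Km\subseteq\K^*$. Their positivity is proved in Appendix~\ref{apx:positive}.
\end{proof}

The infimum over $\K^*$ is the coefficient of \cite[Corollary~2]{PA26}, and it can be much smaller than $\alpha$. For example, let $d\ge2$, $\K=\{\x\ge\zero:\|\x\|\le1\}$ and $\theta(\x)=\|\x\|^2$. Then $R=2$ and $\alpha_\vv=1-e^{-\gamma\|\vv\|^2/6}$. The maximal points are the nonnegative unit vectors, so $\alpha=1-e^{-\gamma/6}$. Their convex hull contains $\mathbf{1}/d$, where the coefficient is only $1-e^{-\gamma/(6d)}$.

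\section{The Resulting Algorithm}\label{sec:algorithm}

Corollary~\ref{cor:uniform} can be inserted into the reduction of~\cite{PA24}, together with the one-sample estimator of~\cite{PA26}. Let $f_1,\dots,f_T\in\F^+_{\gamma,\theta}$ be fixed in advance. Suppose that a query $\mathcal{Q}_t(\z)$ at $\z\in\K$ returns a vector of norm at most $B>0$ whose mean, given the past and the query point, is $\nabla f_t(\z)$. Let $D$ be the diameter of $\K$, let $\mathcal{P}_\K$ be the Euclidean projection onto $\K$, and put $\eta=D/(B\sqrt T)$.

Start from any $\x_1\in\K$. In round $t$, play $\vv_t=h(\x_t)$, draw a fresh uniform $Z_t\in[0,1]$, and set
\[
\mathbf{g}_t=e^{l(Z_t,\vv_t)}\mathcal{Q}_t(Z_t\vv_t),
\qquad
\x_{t+1}=\mathcal{P}_\K(\x_t+\eta\,\mathbf{g}_t).
\]
The query is feasible because $\K$ is convex and contains $\zero$.

\begin{theorem}\label{thm:regret}
With $\alpha$ as in Corollary~\ref{cor:uniform}, every $\y\in\K$ satisfies
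\[
\E\sum_{t=1}^T\big(\alpha f_t(\y)-f_t(\vv_t)\big)\le BD\sqrt T .
\]
\end{theorem}

\begin{proof}
The first $t-1$ rounds determine $\x_t$ and $\vv_t$, and given these rounds $\mathbf{g}_t$ has mean $\g(f_t,\vv_t)$. By Corollary~\ref{cor:uniform}, the left side is therefore at most $\E\sum_t\ip{\mathbf{g}_t}{\y-\x_t}$. We bound this sum as in~\cite{Zinkevich03}. Since $l\le0$, we have $\|\mathbf{g}_t\|\le B$, and since projection does not increase the distance to $\y$,
\[
2\eta\ip{\mathbf{g}_t}{\y-\x_t}\le\|\x_t-\y\|^2-\|\x_{t+1}-\y\|^2+\eta^2B^2 .
\]
Summing gives $\sum_t\ip{\mathbf{g}_t}{\y-\x_t}\le D^2/(2\eta)+\eta B^2T/2=BD\sqrt T$.
\end{proof}

\begin{remark}
The algorithms of~\cite{PA26} need a projection or separation oracle for $\K^*$. For a general rational polytope, that paper builds one with Benson's algorithm, which may take exponential time. Here the projection is onto $\K$, and the extra cost is one evaluation of~\eqref{eq:h} per round. For a polytope given by inequalities, this is linear programming.
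\end{remark}

\section{Matroid Constraint Sets}\label{sec:matroid}

The differentiation in~\eqref{eq:derivative} works equally well when the bound on $\theta(\y\vee r\x)$ depends on $r$. Matroids supply such a bound. Recall that the independence polytope of a matroid is the convex hull of the indicator vectors of its independent sets.

\begin{theorem}\label{thm:matroid}
Let $\K$ be the independence polytope of a matroid of rank $\rho\ge1$, and let $\theta(\x)=\|\x\|_1^\kappa$ with $\kappa\ge0$ and $0^0=1$. Put
\[
a(r)=\gamma\Big(\frac{r}{1+r}\Big)^{\kappa},
\qquad
w(r)=\exp\Big(-\int_r^1a(s)\,ds\Big),
\qquad
\tilde\g(f,\x)=\int_0^1w(r)\nabla f(r\,h(\x))\,dr .
\]
Then every $f\in\F^+_{\gamma,\theta}$ satisfies~\eqref{eq:linearizable}, with $h$ as in~\eqref{eq:h} and
\[
\alpha=1-e^{-\gamma I_\kappa},
\qquad\text{where}\quad I_\kappa=\int_0^1\Big(\frac{r}{1+r}\Big)^{\kappa}dr .
\]
\end{theorem}

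\begin{proof}
Fix $\x,\y\in\K$ and put $\vv=h(\x)$. All points of $\K$ have $\ell_1$ norm at most $\rho$. Write $\x$ as a convex combination of indicator vectors of independent sets, and extend each set to a basis. This gives a feasible point of $\ell_1$ norm $\rho$ above $\x$, so $\|\vv\|_1=\rho$.

Hence $\|r\vv\|_1=r\rho$ and $\|\y\vee r\vv\|_1\le(1+r)\rho$, and~\eqref{eq:join} gives $a(r)(f(\y)-f(r\vv))\le\ip{\nabla f(r\vv)}{\y}$. Since $w'=aw$, $\nabla f\ge\zero$ and $\vv\ge\x$,
\[
\frac{d}{dr}\Big[w(r)\big(f(\y)-f(r\vv)\big)\Big]
\le w(r)\ip{\nabla f(r\vv)}{\y-\vv}
\le w(r)\ip{\nabla f(r\vv)}{\y-\x}.
\]
Integrate over $[0,1]$ and use $w(1)=1$, $w(0)=1-\alpha$ and $f(\zero)\ge0$.
\end{proof}

As $0<w\le1$, Theorem~\ref{thm:regret} and its proof hold with this $\alpha$ when $w(Z_t)$ replaces $e^{l(Z_t,\vv_t)}$. For $\kappa>0$,
\[
I_\kappa>\int_0^1\Big(\frac r2\Big)^\kappa dr=\frac{1}{2^\kappa(\kappa+1)} .
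\]
The coefficient $1-\exp\big(-\frac{\gamma}{2^\kappa(\kappa+1)}\big)$ of \cite[Corollary~4]{PA26}, whose tightness was left open there, is therefore not tight for any $\kappa>0$.

Theorem~\ref{thm:matroid} also covers nonnegative monotone \emph{$\sigma$-one-sided smooth} functions. These are $C^2$ functions with $\frac12\uu^\top\nabla^2f(\z)\uu\le\sigma\frac{\|\uu\|_1}{\|\z\|_1}\ip{\nabla f(\z)}{\uu}$ for all $\z\ne\zero$ in the cube and all $\uu\ge\zero$. For them, \citet[Lemma~1]{GSS} prove that
\[
\ip{\nabla f(\z+t\uu)}{\uu}\le\Big(\frac{\|\z+t\uu\|_1}{\|\z\|_1}\Big)^{2\sigma}\ip{\nabla f(\z)}{\uu}
\]
whenever $t>0$, $\z\neq\zero$ and $\z,\uu,\z+t\uu\in[0,1]^d$. When $\z+\uu$ lies in the cube, integrating over $t\in[0,1]$ gives the right inequality of~\eqref{eq:class} for the pair $(\z,\z+\uu)$, with $\gamma=1$ and $\kappa=2\sigma$. The resulting coefficient is $1-e^{-I_{2\sigma}}$. At $\sigma=1$ we have $I_2=\frac32-2\ln2$, which gives about $0.107$, compared with about $0.080$ in~\cite{PA26}.

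The comparison with~\cite{GSS} takes one line. The integrand of $I_{2\sigma}$ is nondecreasing, so $I_{2\sigma}\ge(1-t)\big(\frac{t}{1+t}\big)^{2\sigma}$ for every $t\in[0,1)$, and the right side is the exponent in \cite[Theorem~1]{GSS}. That theorem applies to all efficiently separable downward-closed polytopes, while ours concerns the continuous problem over matroid polytopes.

\section{Conclusion}

The upper-linearization inequality for $\gamma$-weakly $\theta$-up-concave functions is the integral of a single differential inequality for a weighted gap. Because the surrogate is nonnegative, moving up to a maximal point makes the coefficient uniform on the original feasible set. We do not know whether the matroid coefficient $1-e^{-\gamma I_\kappa}$ is optimal for $\kappa>0$.

\appendix

\section{Related Work}\label{apx:related}

\paragraph{Boosting and upper-linearization.}
\citet{FW14} reached the coefficient $1-1/e$ by local search on an auxiliary objective, and \citet{Zhang22} developed the continuous counterpart. A compact version of the two-estimate proof, for $\gamma=1$ and constant $\theta$, is given by \citet{Zuo23}. The inequality was extended to weakly up-concave functions in \cite[Lemma~2]{PA24} and to general $\theta$ in~\cite{PA26}. The class $\F_{\gamma,\theta}$, the surrogate $\g$, the coefficient $\alpha_\x$, and the idea of using maximal points to stay away from the origin are all due to~\cite{PA26}. A later radial linearization~\cite{PAorigin} takes bounded curvature into account for constant $\theta$.

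\paragraph{Continuous greedy and Lyapunov functions.}
The analysis of continuous greedy~\cite{CCPV11} bounds the rate of progress from below by the remaining gap. \citet{Du22} expresses it as monotonicity of $e^t(f(\z(t))-f(\y))$ along the greedy trajectory $\z(t)$, where $\y$ is a maximizer. This is the closest antecedent of our proof. Similar integrating factors appear in~\cite{Feldman18,GSS}. On the greedy trajectory, the term $\ip{\nabla f(\z)}{\y-\z'}$ is nonpositive and is discarded. Online Frank--Wolfe methods~\cite{CHK18} keep its discrete analogue and assign a separate linear learner to each step. On a straight segment the velocity $\z'=\x$ is constant, so these terms add up to the single inner product $\ip{\g}{\y-\x}$.

\paragraph{Dominating points and one-sided smoothness.}
Playing a feasible action that dominates the iterate of a linear algorithm is a familiar device in online learning with approximation oracles~\cite{KKL09}, and Corollary~\ref{cor:uniform} uses a coordinate-wise form of it. The ratio $r/(1+r)$ in Theorem~\ref{thm:matroid} appears in~\cite{GSS}, where it is frozen at the starting time of a jump-started greedy process. We let it vary along the segment.

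\section{Proof of Positivity in Corollary~\ref{cor:uniform}}\label{apx:positive}

The choice of $\q$ below follows~\cite{PA26}. In the last step we use monotonicity where that paper uses compactness.

\begin{proof}
Choose $\q\in\K$ whose support $S$ has the largest possible size. Since $\K\ne\{\zero\}$, the set $S$ is nonempty, and we put $\delta=\min_{i\in S}q_i>0$. Every $\vv\in\K$ is supported in $S$, since otherwise $(\q+\vv)/2\in\K$ would have a larger support. So if $\vv\in\K$ and $\mathbf{1}^\top\vv<\delta$, then $\vv\le\q$ and $\vv\ne\q$, and $\vv$ is not maximal.

The closed halfspace $\{\vv:\mathbf{1}^\top\vv\ge\delta\}$ therefore contains $\Km$, and hence $\K^*$. Each $\vv\in\K^*$ thus satisfies $\vv\ge(\delta/d)\mathbf{e}_i$ for some standard basis vector $\mathbf{e}_i$. The map $\vv\mapsto\alpha_\vv$ is monotone on $[0,1]^d$ and positive away from the origin, because $\theta$ is. Consequently
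\[
\inf_{\vv\in\K^*}\alpha_\vv\ \ge\ \min_{1\le i\le d}\alpha_{(\delta/d)\mathbf{e}_i}\ >\ 0.\qedhere
\]
\end{proof}

\end{document}
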